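# How Accurate Must a Calibrated Score Be? Equal Error Rates When the Decision-Maker Has Evidence of Her Own

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazar Reich and Vijaykumar showed that a calibrated risk score can lead a rational decision-maker to equal error rates across groups, provided the features are sufficiently informative. We determine how far this possibility extends when she also observes a private, group-neutral signal. For any imperfect features, some such signal prevents every score from equalizing error rates. Let $r>1$ be the square root of the ratio of the groups' base odds. To withstand all signals with error at least $\eta$, the features must have error $O(\eta^{r})$, and error a small constant times $\eta^{1+r}$ always suffices. Both exponents are sharp. When the cutoff is midway between the base rates in log-odds, we find the exact worst-case threshold. If the algorithm observes the signal, a constant level of accuracy is enough.

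## 1 Introduction

A judge who reads a risk score also hears the case, and a loan officer who reads a credit score also meets the applicant. The errors that people experience come from the score and this other evidence together.

When two groups have different base rates, a single imperfect prediction cannot generally be calibrated and have equal error rates [2, 3]. Lazar Reich and Vijaykumar [1] found a way around the conflict. They require calibration of the score and equal error rates of the decisions it induces, and they characterize when both are attainable. In their model, the decision-maker sees only the score and the group.

We give her one more input. Her signal has the same distribution in both groups given the outcome, it is conditionally independent of the algorithm's features, and its distribution is known to the score's designer. She holds correct beliefs and applies Bayes' rule.

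Even under these favorable conditions, equal error rates can be out of reach. Let $\delta$ be the error of the features and $\eta$ the error of her signal. For *any* features with $\delta>0$, we construct a signal with $\eta\gtrsim\delta^{1/r}$ under which no score yields equal error rates. For a binary feature, a signal with $\eta\gtrsim\delta^{1/(1+r)}$ does the same. When $\delta$ is small, these signals are far less accurate than the algorithm.

We also construct scores that match both bounds. At the central cutoff we obtain an exact formula for the worst case, and its endpoint $\eta=1/2$ is the condition of [1].

Section 2 proves the general lower bound and the exact threshold. Section 3 treats arbitrary cutoffs and shared evidence. Section 4 evaluates the threshold at the COMPAS base rates.

### 1.1 Related Work

Our starting point is the characterization in [1, Theorem 4], which builds on the geometry of Hardt et al. [5]. The underlying conflict was established in [2, 3, 4] and recently recast as an accounting identity by Elzayn and Goldin [6]. Canetti et al. [7] and Benger and Ligett [8] derive fair decisions from calibrated scores, but there the designer chooses the decision rule.

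The closest negative result we know is due to Kannan, Roth and Ziani [9]. In a Gaussian model of admissions and hiring, they show that fairness goals attainable when grades are withheld can become unattainable when a Bayesian employer sees informative grades. We allow arbitrary distributions and arbitrary messages, and we find the accuracy at which possibility ends. Other work studies discriminatory use of fair advice [10], biased priors [11], selective compliance [12], and control of another agent's inputs [13].

Our model is one of Bayesian persuasion [14] with a privately informed receiver, as in Guo and Shmaya [15]. The principle that a receiver's own information restricts what she can be induced to do is developed by Bergemann and Morris [16]. Our extremal signals have a constant-elasticity form, a device familiar from information design (e.g. [17]).

## 2 Theoretical Results

### 2.1 Formal Setting

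As in [1], $Y\in\{0,1\}$ is an outcome, $X$ is a vector of features, and $A\in\{L,H\}$ is a group. The base rates satisfy $0<\mu_L<\mu_H<1$ and have odds $\beta_A=\mu_A/(1-\mu_A)$. A false negative costs the decision-maker $1$ and a false positive costs $k>0$. Put
$$r=\sqrt{\beta_H/\beta_L},\qquad a=\frac1{1+r},\qquad \lambda_A=\frac{k}{\beta_A},\qquad \lambda=\frac{k}{\sqrt{\beta_L\beta_H}}.$$
Thus $a<1/2$, $\lambda_H=\lambda/r$ and $\lambda_L=\lambda r$. We call the cutoff $k/(1+k)$ *central* if $\lambda=1$.

**The private signal.** The decision-maker observes a signal $W$. Given $Y$, it is independent of $(X,A)$ and of the algorithm's randomization, and it has density $w_Y$. Let $x(s)$ and $y(s)$ be the false positive and false negative rates of the test that accepts when $w_1\ge sw_0$. This test minimizes $s$ times the false positive rate plus the false negative rate, with value
$$\phi(s)=s\,x(s)+y(s)=\int\min(sw_0,w_1).$$
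The *error of the signal* is $\eta=\phi(1)/2\in[0,1/2]$.

The function $\phi$ is concave and nondecreasing, $\phi(s)/s$ is nonincreasing, and $0\le\phi(s)\le\min(1,s)$. Its left derivative is $x$. Conversely, every concave $\phi$ with these bounds comes from a signal. Given $Y=0$, let $W\ge0$ have the law $Q$ with $Q(W>s)=\phi'(s+)$. Given $Y=1$, let it have law $w\,Q(dw)$, with any remaining mass at infinity.

**Scores.** A score $\hat p$ is a possibly random function of $(X,A)$ that is calibrated within groups, $\mathbb E[Y\mid\hat p,A]=\hat p$. The decision-maker's optimal rule is then group-blind: she accepts when $\hat p\,w_1\ge k(1-\hat p)\,w_0$.

Any message computed from $(X,A)$ induces the same decisions as the score $\mathbb P(Y=1\mid\text{message},A)$, so we may work with messages. If the message has densities $f_0,f_1$ given $Y=0,1$ in group $A$, the final error rates are
$$\mathrm{FP}_A=\int f_0\,x(s),\qquad \mathrm{FN}_A=\int f_1\,y(s),\qquad\text{where } s=\lambda_Af_0/f_1. \tag{1}$$
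Messages with $f_0f_1=0$ reveal $Y$ and contribute nothing.

Let $K_A$ be the set of attainable pairs $(\mathrm{FP}_A,\mathrm{FN}_A)$. It is convex, because a mixture of calibrated scores is calibrated. Some score yields equal error rates exactly when $K_H\cap K_L\ne\emptyset$. Otherwise we say that $W$ *blocks*.

**Features.** For $\delta\le1/2$, a *$\delta$-test* is a possibly random classifier $T(X,A)$ whose false positive and false negative rates equal $\delta$ in both groups. The *error of the features* is the least $\delta$ for which a $\delta$-test exists. A classifier whose four rates are at most $\delta$ can be made into a $\delta$-test by mixing it, within each group, with constant classifiers.

Let $0<\delta<1/2$ and $\Lambda=(1-\delta)/\delta$. The message densities obtainable from a $\delta$-test are exactly those with
$$1/\Lambda\le f_0/f_1\le\Lambda. \tag{2}$$
Necessity is immediate. For sufficiency, when $T=i$ draw the message from the density $((1-\delta)f_i-\delta f_{1-i})/(1-2\delta)$.

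**Symmetry.** Exchange the two outcomes and the two groups, and replace $k$ by $1/k$. This preserves $r,\delta,\eta$ and swaps the two error rates. It replaces $\lambda$ by $1/\lambda$ and $\phi(s)$ by $s\phi(1/s)$. It also reverses the tie-breaking rule, but every argument to which we apply it is valid under either rule.

**Rescaling.** Suppose $\phi$ blocks at the central cutoff. For another cutoff, put $\theta=\min(1,\lambda)$ and use the signal with function $\theta\phi(s/\lambda)$. By (1), the new sets $K_A$ are the images of the central ones under $(\mathrm{FP},\mathrm{FN})\mapsto(\theta\,\mathrm{FP}/\lambda,\theta\,\mathrm{FN})$. Hence the new signal blocks. Its error is at least $\min(\lambda,1/\lambda)\,\eta$.

### 2.2 A General Impossibility Result

We first show that no imperfect set of features is safe from private evidence.

**Theorem 1.** *Fix the base rates and the cutoff. There is $c>0$ such that, for any features with error $\delta>0$, some signal with error $\eta\ge c\,\delta^{1/r}$ blocks.*

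We use the following family of signals. Take $m,n>0$ with $z=(1+n)/(rm)>1$, put $\nu=(1+n)z^{-a}$, and define
$$\phi(s)=\frac{\nu s^a}{1-a}-ms-n\ \ (1\le s\le z),\qquad \phi(s)=1\ \ (s\ge z),\qquad \phi(s)=s\phi(1/s)\ \ (s\le1). \tag{3}$$
The first two pieces agree in value and derivative at $z$. At $s=1$, the left derivative is $\nu-n$ and the right derivative is $\nu/r-m$. So $\phi$ is concave, and defines a signal, whenever
$$(1-1/r)\,\nu\ge n-m. \tag{4}$$
Differentiating gives
$$rs\,(x(s)+m)=y(s)+n=\nu s^a\qquad(1<s\le z). \tag{5}$$
We also have $(x(s),y(s))=(0,1)$ for $s\ge z$, and $(x(s),y(s))=(y(1/s),x(1/s))$ for $s<1$. Consequently
$$\max\{\nu,\ rs\,x(s)\}\le y(s)+n\le rs\,(x(s)+m)\qquad(s>1). \tag{6}$$
At $s=1$ the pair $(x,y)$ is a one-sided limit, so weak inequalities proved for $s\neq1$ extend to $s=1$.

*Proof of Theorem 1.* By rescaling, assume the cutoff is central. Take $n=c_0\delta^{1/r}$ and $m=n\delta/3$, with $c_0\le1/r$ so that $z>1$. Since $(1-a)/r=a$,
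$$\nu=(1+n)^{1-a}(rm)^a\ge m^a=3^{-a}c_0^{\,a-1}\,n.$$
We can therefore choose $c_0$, depending only on $r$, so that $(1-1/r)\nu\ge2n$. Then (4) holds, and $2\eta=\phi(1)\ge\nu-n\ge n$.

Consider any message in group $H$, where $f_0=rsf_1$. We claim that
$$f_0\,x(s)-f_1\,y(s)\ge n\min(f_0,f_1)-mf_0. \tag{7}$$
If $f_0f_1=0$, the left side is zero and the claim holds. For $s>1$ it follows from the last inequality in (6). For $s<1$, put $\sigma=1/s$. By (6), the left side is
$$f_0\big(y(\sigma)-\sigma x(\sigma)/r\big)\ \ge\ f_0\big((1-r^{-2})(y(\sigma)+n)-n\big)\ \ge\ f_0\big((1-r^{-2})\nu-n\big)\ \ge\ nf_0.$$
This proves (7).

Let $o_A=\int\min(f_0,f_1)$ in group $A$. This is the sum of the two error rates of the classifier $\mathbb 1\{f_1\ge f_0\}$, so $\max(o_H,o_L)\ge\delta$. Integrating (7) and adding the symmetric inequality for $L$ gives
$$(\mathrm{FP}_H-\mathrm{FP}_L)+(\mathrm{FN}_L-\mathrm{FN}_H)\ \ge\ n(o_H+o_L)-2m\ \ge\ n\delta/3>0.\qquad\blacksquare$$

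Ordinary Gaussian evidence also blocks once it is precise enough.

**Proposition 2.** *Suppose the features do not determine $Y$ in either group, and let $W\sim N(dY,1)$. As $d\to\infty$, uniformly over all scores,*
$$\frac{\lambda_A\mathrm{FP}_A}{\mathrm{FN}_A}\to1\quad\text{for each }A,\qquad\text{and hence}\qquad \frac{\mathrm{FP}_H}{\mathrm{FP}_L}\cdot\frac{\mathrm{FN}_L}{\mathrm{FN}_H}\to\frac{\beta_H}{\beta_L}.$$

This explains the link to the earlier impossibility results. Calibration forces $\mathbb E[\hat p(1-Y)\mid A]=\mathbb E[(1-\hat p)Y\mid A]$, which ties the ratio of a score's two errors to the base rate [2, 4]. Applying a sharp cutoff removes that tie. Private evidence can impose it again on the final decisions.

### 2.3 The Exact Threshold

In this subsection the cutoff is central. Suppose first that the features are a single $\delta$-test and there is no private signal. The conditions of [1, Theorem 4] then reduce to $(1-\delta)/\delta>r$, that is, $\delta<a$.

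For $0<\delta\le a$, define $\eta^*(\delta)$ by
$$2\big[\delta+(1-2\delta)\,\eta^*(\delta)\big]=\Big(\frac\delta a\Big)^{a}\Big(\frac{1-\delta}{1-a}\Big)^{1-a}. \tag{8}$$
Then $\eta^*(a)=1/2$, and $\eta^*(\delta)$ is of order $\delta^{1/(1+r)}$ as $\delta\to0$. We construct blocking signals below this value, and then scores that succeed above it.

#### 2.3.1 Signals That Block

**Proposition 3.** *Suppose the features consist of a single $\delta$-test, with $0<\delta<a$. For every $\eta\in(0,\eta^*(\delta))$, some signal with error $\eta$ blocks.*

*Proof.* By continuity, $\eta=\eta^*(\delta')$ for some $\delta'\in(0,\delta)$. Use (3) with $m=n=\delta'/(1-2\delta')$, so that $z=(1-\delta')/(r\delta')>1$ and (4) holds. We have
$$2\delta'+(1-2\delta')\phi(1)=\frac{1-\delta'}{1-a}\,z^{-a},$$
which is the right side of (8) at $\delta'$. So the signal has error $\eta$.

In group $H$, (2) gives $1/s\le r\Lambda<r^2z$. On this range we claim that
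$$rs\,(x(s)+m)\ge y(s)+m,\qquad\text{strictly if }s<1.$$
For $s>1$ this is (6). For $s=1/\sigma<1$ it reads $r(y(\sigma)+m)>\sigma(x(\sigma)+m)$. If $\sigma\le z$, this follows from (5) and $r>1$. If $\sigma>z$, the left side is $r(1+m)=r^2zm$ and the right side is $\sigma m$, which is smaller.

Multiply the claim by $f_1$ and integrate. With positive probability $f_1\ge f_0$, and there $s<1$. Hence $\mathrm{FP}_H>\mathrm{FN}_H$ for every score. By symmetry, $\mathrm{FP}_L<\mathrm{FN}_L$ for every score. $\blacksquare$

#### 2.3.2 Scores That Steer the Error Rates

Now let the signal be arbitrary, and suppose a $\delta$-test is available with $0<\delta<a$. From here on put $z=\Lambda/r>1$. Equation (8) becomes
$$h:=2\eta^*(\delta)=\frac{(1+r)z^{1-a}-2}{\Lambda-1}. \tag{9}$$
For $b\in\mathbb R$, write $\langle g\rangle=\int_1^zg(s)\,s^{-b-1}ds$. Define
$$C=\frac{\Lambda-1}{\langle r\Lambda s-1\rangle},\qquad t=\frac{\langle rs-1\rangle}{\langle r\Lambda s-1\rangle},\qquad e(b)=\frac{\langle\Lambda(s/z)^a-1\rangle}{\langle r\Lambda s-1\rangle}.$$

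The *$b$-score* for group $H$ sends one of two kinds of message:

- a number $s\in[1,z]$, with densities $f_1=Cs^{-b-1}$ and $f_0=rsf_1$;
- one further message, with probabilities $f_0=t$ and $f_1=\Lambda t$.

Both laws have total mass one and (2) holds, so this score is attainable. The power-law density lets us bound a weighted sum of its error rates using only a few values of $\phi$.

Put $\kappa_1=1-\phi(z)\ge0$ and $\kappa_0=1-z\phi(1/z)\ge0$. Write $u^\pm=\max(\pm u,0)$.

**Proposition 4.** *Suppose $\eta>\eta^*(\delta)$.*

*(i) If $ru>v$ and $b=v/(v-ru)$, then the $b$-score satisfies*
$$u\,\mathrm{FP}_H+v\,\mathrm{FN}_H<(u+v)\,e(b)-\delta\kappa_1u^++\delta\kappa_0u^-.$$
*Moreover, $u+v$ has the sign of $a-b$.*

*(ii) The function $e$ is nondecreasing, and $\delta\le e(0)\le ah$.*

The calculations are in the appendix.

#### 2.3.3 The Feasibility Boundary

**Theorem 5.** *Let the cutoff be central and $0<\delta<a$.*

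*(i) For any features with error at most $\delta$ and any signal with error $\eta>\eta^*(\delta)$, some calibrated score yields equal error rates.*

*(ii) For every $\eta\in(0,\eta^*(\delta))$, there are features with error $\delta$ and a signal with error $\eta$ for which no score does.*

*Proof.* Part (ii) is Proposition 3. For (i), suppose the convex sets $K_H$ and $K_L$ are disjoint. Then there is $(u,v)\ne(0,0)$ such that $G=u\,\mathrm{FP}+v\,\mathrm{FN}$ satisfies $G_H\ge G_L$ for all scores in the two groups. We rule out every direction.

*Case I: $ru>v$ and $u>rv$.* Adding these inequalities gives $u>v$. Proposition 4 gives $(u+v)e(b)\le(u+v)e(a)$, so some score has
$$G_H<(u+v)e(a)-\delta\kappa_1u^++\delta\kappa_0u^-.$$
The symmetry exchanges $\kappa_0$ and $\kappa_1$. Applying the same bound in the symmetric problem, with weights $(-v,-u)$, gives a score with
$$-G_L<-(u+v)e(a)-\delta\kappa_0v^-+\delta\kappa_1v^+.$$
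Since $u^+\ge v^+$ and $u^-\le v^-$, adding yields $G_H<G_L$.

*Case II: $ru\ge v$ and $u\le rv$.* Here $u,v>0$ and $\min(u,v)\ge a(u+v)$. The constant score in group $L$ has $\mathrm{FP}_L+\mathrm{FN}_L\ge\phi(1)>h$, so $G_L>ah(u+v)$.

If $ru>v$, then $b<0$ and Proposition 4 gives a score with $G_H<ah(u+v)$. If $ru=v$, then $G_H$ is a positive multiple of the decision-maker's loss in group $H$. Reveal the $\delta$-test to her. She does at least as well as by following it, so $G_H\le\delta(u+v)\le ah(u+v)$. Either way $G_H<G_L$.

*Case III: $ru\le v$ and $u\ge rv$.* This is Case II in the symmetric problem, with weights $(-v,-u)$.

*Case IV: $ru<v$ and $u<rv$.* Use a constant score in each group. Put $\xi=\mathrm{FP}_H-\mathrm{FP}_L$ and $\zeta=\mathrm{FN}_L-\mathrm{FN}_H$. Optimality of the tests at $s=1/r$ and $s=r$ gives $\xi/r\le\zeta\le r\xi$. Thus $\xi\ge0$, and disjointness forces $\xi>0$. The quantity $G_H-G_L=u\xi-v\zeta$ is negative at both ends of this range of $\zeta$, hence throughout it. $\blacksquare$

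## 3 Extensions

### 3.1 Arbitrary Cutoffs

Away from the central cutoff we determine the threshold up to constant factors. Call the features an *erasure* if they reveal $Y$ with probability $1-2\delta$, independently of $(Y,A)$, and are otherwise blank. Such features have error $\delta$.

**Theorem 6.** *Fix the base rates and the cutoff. There is $c>0$ for which the following hold.*

*(i) For any features, no signal whose error satisfies $\delta\le c\,\eta^{1+r}$ blocks.*

*(ii) If the features are a single $\delta$-test with $0<\delta<a$, some signal with $\eta\ge c\,\delta^{1/(1+r)}$ blocks.*

*(iii) If the features are an erasure, no signal whose error satisfies $\delta\le c\,\eta^{r}$ blocks.*

Part (ii) shows that the exponent in (i) is sharp, and part (iii) shows that the exponent in Theorem 1 is sharp. Since $1+r>2$, in the worst case the algorithm must do better than the square of the decision-maker's error as $\eta\to0$. This holds however small the gap in base rates is.

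### 3.2 Sharing the Evidence

The dependence on $\eta$ disappears when the algorithm sees the decision-maker's evidence before issuing its score.

**Proposition 7.** *Suppose the score may depend on $W$, and the features have error at most $1/(1+r^2)$. Then for every signal and every cutoff, some score calibrated given $(A,W)$ yields equal error rates.*

*Proof.* We apply the construction of [1] conditionally on $W$. Let $T$ be a test with $\Lambda=r^2$, and let $\ell=w_1(W)/w_0(W)$. Reveal $T$ when $\lambda_H\le\ell<\lambda_L$, and reveal nothing otherwise. Report the resulting posterior given $A$ and $W$.

If $\ell\ge\lambda_L$, both groups are accepted. If $\ell<\lambda_H$, both are rejected. In between, $\ell r^2\ge\lambda_L$ and $\ell/r^2<\lambda_H$, so the decision equals $T$ in both groups. The decision is therefore a function of $(W,T)$, whose law given $Y$ does not depend on $A$. $\blacksquare$

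## 4 Numerical Illustration

The COMPAS sample in [1] has non-recidivism rates $\mu_L=0.49$ and $\mu_H=0.61$. These give $r\approx1.28$ and a central cutoff of about $0.55$, close to the cutoff $0.54$ used there. The table evaluates (8) at these base rates. It describes hypothetical binary features and worst-case signals, and is not an estimate for actual judges.

| Feature error $\delta$ | 0.439 | 0.35 | 0.25 | 0.15 | 0.05 | 0.01 |
|---|---|---|---|---|---|---|
| Threshold $\eta^*(\delta)$ | 0.500 | 0.472 | 0.419 | 0.348 | 0.232 | 0.123 |

With no private evidence, a feature with 43% error suffices for equal error rates. With shared evidence, 38% suffices for every signal. With private evidence, a feature with only 5% error can be blocked by a signal with 23% error.

## 5 Conclusion

A calibrated score can guarantee equal error rates against private evidence only if the algorithm predicts much better than that evidence does. The required advantage is a power determined by the base rates. Better features help, as [1] emphasizes, but no fixed imperfect features suffice for all decision-makers. Letting the algorithm observe the evidence restores a constant accuracy requirement.

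Our thresholds concern exact equality and worst-case signals. The disparities they force can be small in absolute terms, although Proposition 2 shows that relative disparities can approach the full odds ratio. We have not found the exact threshold at noncentral cutoffs, or the loss-minimizing fair score when one exists.

## References

1. C. Lazar Reich and S. Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? *FORC*, 2021. arXiv:2002.07676.
2. J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.
3. A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.
4. G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg and K. Weinberger. On fairness and calibration. *NeurIPS*, 2017.
5. M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
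6. H. Elzayn and J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217.
7. R. Canetti, A. Cohen, N. Dikkala, G. Ramnarayan, S. Scheffler and A. Smith. From soft classifiers to hard decisions: How fair can we be? arXiv:1810.02003.
8. E. Benger and K. Ligett. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. *ICML*, 2026. arXiv:2602.07285.
9. S. Kannan, A. Roth and J. Ziani. Downstream effects of affirmative action. *Conference on Fairness, Accountability, and Transparency*, 2019.
10. A. Morgan and R. Pass. Paradoxes in fair computer-aided decision making. *AIES*, 2019.
11. T. Gillis, B. McLaughlin and J. Spiess. On the fairness of machine-assisted human decisions. arXiv:2110.15310.
12. H. Ge, H. Bastani and O. Bastani. Rethinking algorithmic fairness for human-AI collaboration. arXiv:2310.03647.
13. A. Liang, J. Lu and X. Mu. Algorithm design: Fairness and accuracy. Working paper, 2022.
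14. E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
15. Y. Guo and E. Shmaya. The interval structure of optimal disclosure. *Econometrica*, 2019.
16. D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 2016.
17. A.-K. Roesler and B. Szentes. Buyer-optimal learning and monopoly pricing. *American Economic Review*, 2017.

## A Appendix

### A.1 Proof of Proposition 2

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put $\tau=\log s$. Then
$$x(s)=\bar\Phi(d/2+\tau/d),\qquad y(s)=\bar\Phi(d/2-\tau/d),\qquad s\,\varphi(d/2+\tau/d)=\varphi(d/2-\tau/d).$$
Since $\bar\Phi(u)\sim\varphi(u)/u$ as $u\to\infty$, we have $s\,x(s)/y(s)\to1$ uniformly on $|\tau|\le d$. This is the ratio of a message's contributions to $\lambda_A\mathrm{FP}_A$ and $\mathrm{FN}_A$.

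It remains to show that messages with $|\tau|>d$ account for a vanishing share of
$$\lambda_A\mathrm{FP}_A+\mathrm{FN}_A=\int f_1\phi(s).$$
Because $\phi(s)\ge\min(1,s)\phi(1)$, this total is at least $\min(1,\lambda_A)\,\phi(1)\int\min(f_0,f_1)$. The last integral is at least its value for the features themselves, which is positive by assumption.

Because $\phi(s)=s\phi(1/s)$, messages with $|\tau|>d$ contribute at most $(1+\lambda_A)\phi(\exp(-d))$. Finally, $\phi(\exp(-d))\sim2\bar\Phi(d/2+1)$, which is negligible compared with $\phi(1)=2\bar\Phi(d/2)$. $\blacksquare$

### A.2 Proof of Proposition 4

**Part (i).** Scale the weights so that $ru-v=1$. Then
$$v=-b,\qquad ru=1-b,\qquad u+v=(1+r)(a-b)/r,$$
which proves the statement about signs. Note also that $t\le\delta$, since $(rs-1)(\Lambda+1)\le r\Lambda s-1$ whenever $rs\le\Lambda$.

The messages in $[1,z]$ contribute
$$C\langle(1-b)s\,x-b\,y\rangle=C\int_1^z\big(s^{-b}\phi(s)\big)'\,ds=C\big(z^{-b}\phi(z)-\phi(1)\big)<C(z^{-b}-h)-Cz^{-b}\kappa_1.$$
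If $u>0$, then $b<1$ and
$$1-\delta\le1-t=rC\langle s\rangle\le Cz^{1-b}/u,$$
so $Cz^{-b}\ge u(1-\delta)/z=r\delta u$. Thus $Cz^{-b}\ge\delta u^+$ for either sign of $u$.

The remaining message induces the test at $s_0=1/(r\Lambda)\le1/z$, so $1-\kappa_0\le\phi(s_0)/s_0\le1$. Since $v<ru$, it contributes
$$t\big(u\,x(s_0)+v\Lambda\,y(s_0)\big)\le tu\,\frac{\phi(s_0)}{s_0}\le tu+\delta\kappa_0u^-.$$

It now suffices to verify that $C(z^{-b}-h)+tu=(u+v)e(b)$. Multiply by $\langle r\Lambda s-1\rangle$. Using (9), $\Lambda=rz$, $ru\langle s\rangle=z^{1-b}-1$ and $v\langle1\rangle=z^{-b}-1$, the left side becomes
$$(\Lambda-1)(z^{-b}-h)+u\langle rs-1\rangle=(1+r)(z^{1-b}-z^{1-a})-(u+v)\langle1\rangle.$$
The right side becomes the same expression, because
$$(u+v)\langle\Lambda(s/z)^a\rangle=(1+r)(a-b)\,z^{1-a}\int_1^zs^{a-b-1}ds=(1+r)(z^{1-b}-z^{1-a}).$$

**Part (ii).** Put $N=\Lambda(s/z)^a=rz^{1-a}s^a$ and $M=r\Lambda s=r^2zs$. Both exceed $1$ on $[1,z]$. Then $e(b)$ is the mean of $g=(N-1)/(M-1)$ under the density proportional to $(M-1)s^{-b-1}$.

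Since $a<1/2$, we have $N\ge M^a$. Hence $1-1/N\ge1-M^{-a}\ge a(1-1/M)$, and
$$s\,(\log g)'=\frac a{1-1/N}-\frac1{1-1/M}\le0.$$
So $g$ is nonincreasing, and $e'(b)=-\mathrm{Cov}(g,\log s)\ge0$. Also $e(b)\ge g(z)=1/(\Lambda+1)=\delta$.

For the upper bound, the AM–GM inequality gives $z^{1-a}+z^{-a}\ge2$. By (9), this is equivalent to
$$h\ge z^{-a}. \tag{10}$$
Let $D(s)=ah(M-1)-(N-1)$. Equation (9) gives $D(1)=-a(r-1)(1-h)$. Inequality (10) gives $h\Lambda-z^{1-a}\ge(r-1)hz$. Using $s^a\le1+a(s-1)$, we obtain
$$D(s)\ \ge\ D(1)+ar\,(h\Lambda-z^{1-a})(s-1)\ \ge\ a(r-1)(hs-1).$$
Under the density proportional to $1/s$ on $[1,z]$, Jensen's inequality shows that the mean of $s$ is at least $\sqrt z\ge z^a\ge1/h$. So $D$ has nonnegative mean under this density, which says that $e(0)\le ah$. $\blacksquare$

### A.3 Proof of Theorem 6

By (10), $2\eta^*(\delta)\ge z^{-a}\ge\delta^a$. Part (ii) therefore follows from Proposition 3 and rescaling.

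For (i) and (iii) we may assume $\delta,\eta>0$, since otherwise all errors can be made zero. All constants below depend only on $r$ and $\lambda$.

**Step 1: one unbalanced message.** Let $\bar s=\eta^{-(1+r)}$. Since $a\phi-s\phi'=a(y-rsx)$ almost everywhere,
$$a\int_1^{\bar s}\big(y(s)-rs\,x(s)\big)s^{-a-1}ds=\phi(1)-\bar s^{-a}\phi(\bar s)\ge\eta.$$
Also $\int_1^{\bar s}s^{-a}ds\le\eta^{-r}/(1-a)$. Hence some $s\in[1,\bar s]$ satisfies $y(s)-rs\,x(s)\ge s\,\eta^{1+r}$.

In either group, choose message probabilities with $\lambda_Af_0/f_1=s$ and $\max(f_0,f_1)=1/2$. This message contributes $(\xi,\zeta)=(f_0x(s),f_1y(s))$ to the error rates. Since $\lambda f_0\le rsf_1$,
$$\zeta-\lambda\xi\ \ge\ f_1s\,\eta^{1+r}\ \ge\ \tfrac12\min(1,\lambda_A)\,\eta^{1+r}.$$

By symmetry the opposite imbalance is also available. So there is $c_1>0$ such that, for each group and each sign, some message has
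$$\pm(\lambda\xi-\zeta)\ge c_1\eta^{1+r},\qquad \max(f_0,f_1)=\tfrac12,\qquad \max(f_0/f_1,\,f_1/f_0)=O(\eta^{-(1+r)}). \tag{11}$$

**Step 2: separation.** Suppose the signal blocks. Write a separating functional as
$$G=\alpha(\lambda\,\mathrm{FP}-\mathrm{FN})+\gamma(\lambda\,\mathrm{FP}+\mathrm{FN}),\qquad|\alpha|+|\gamma|=1.$$
Negating it if necessary, assume $\gamma\ge0$. Name the groups $A$ and $A'$ so that $G_A\le G_{A'}$ for all scores.

In group $A$, take the message (11) whose sign matches that of $\alpha$, with either sign if $\alpha=0$. Since $\lambda\xi+\zeta\ge|\lambda\xi-\zeta|$, it contributes at least $c_1\eta^{1+r}$ to $G_A$. We complete it to a score in two ways.

**Step 3: part (i).** Suppose $\delta\le c\,\eta^{1+r}$ with $c$ small. Then the message satisfies (2), and $\Lambda\ge2$. The remaining probabilities $(1-f_0,1-f_1)$ have ratio in $[1/2,2]$. They can therefore be split between two messages with probabilities $t_0(1-\delta,\delta)$ and $t_1(\delta,1-\delta)$, where $t_0,t_1\ge0$ and $t_0+t_1\le2$.

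Any message contributes $f_1\phi(s)\le\min(\lambda_Af_0,f_1)$ to $\lambda_A\mathrm{FP}_A+\mathrm{FN}_A$. So these two messages contribute $O(\delta)$ to each error rate. In group $A'$, reveal the $\delta$-test, which likewise gives $|G_{A'}|=O(\delta)$. Separation now requires $c_1\eta^{1+r}\le O(\delta)$, which is false for small $c$.

**Step 4: part (iii).** In both groups, report "blank" when the features are blank. In group $B\in\{A,A'\}$ this contributes $2\delta\phi(\lambda_B)=O(\delta\eta)$ to $\lambda_B\mathrm{FP}_B+\mathrm{FN}_B$.

When the features reveal $Y$, in group $A$ send the message (11) with probability $f_Y$, and otherwise reveal $Y$. In group $A'$, always reveal $Y$. Separation now requires $(1-2\delta)\,c_1\eta^{1+r}\le O(\delta\eta)$, which is false when $\delta\le c\,\eta^r$ and $c$ is small. $\blacksquare$
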